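# The Minimax Regret of Causal Bandits on Every Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data reveal a causal graph only up to Markov equivalence. Lu, Meisami and Tewari (2021) asked on which graphs this is enough for a causal bandit learner to avoid regret polynomial in the number of variables $n$. They showed that it is enough on bounded-degree trees and some related graphs. We answer their question for all graphs. Under their identifiability assumptions, with fixed effect sizes and a fixed alphabet of at least four values, the minimax regret on any equivalence class is $\min\{T,\kappa+\sqrt T\}$ up to logarithmic factors, where $\kappa$ is a combinatorial parameter of the class. A polynomial-time algorithm attains this rate, and the lower bound holds even for a learner who is told the graph. We also determine the rate under hidden confounding of bounded degree, with several reward parents, and with a confounded reward. Finally, $\kappa$ is NP-hard to approximate within $n^{1-\eta}$, so the optimal regret is easy to achieve but hard to predict.

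## 1 Introduction

In a multi-armed bandit (MAB) problem with $N$ unrelated actions, the best worst-case regret after $T\ge N$ rounds is of order $\sqrt{NT}$ (Audibert and Bubeck, 2009). Large action sets are therefore tractable only when the actions share structure. In *causal bandits* (Lattimore et al., 2016), the actions are interventions on $n$ variables, and the structure is a causal graph. This graph is rarely known.

Lu et al. (2021) studied a learner that knows the Markov equivalence class of the graph, but neither the graph itself nor the variable that generates the reward. They assume that causal effects are large enough to detect. On a tree of maximum degree $d$, their algorithm CN-UCB finds the reward generating variable by testing $O(d\log n)$ variables. No such saving is possible on isolated variables, and they asked which graphs allow one.

Their answer is partial. Their most general bound needs a condition on clique intersections, and it contains the sum of the clique numbers of all chain components. That sum is of order $n$ even for a complete graph or a directed grid. They also leave hidden confounders and multiple reward parents as future work.

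In this paper, we determine the minimax regret of single-node interventions on each equivalence class separately. In the following summary, the alphabet size, the effect sizes and the number of reward parents are constants.

**Our Contributions.**

1. We attach a *splitting number* $\kappa$ to every class. In the setting of Lu et al., we prove that the minimax regret is $\widetilde\Theta(\min\{T,\kappa+\sqrt T\})$. The upper bound is attained by a polynomial-time algorithm, **B**alanced **N**ode UCB (BN-UCB), with no condition on the graph. For complete graphs and directed grids, $\kappa=O(1)$.
2. We show that the same rate holds with hidden confounders among the variables, as long as each variable has boundedly many confounded edges that the class leaves unresolved. In particular, every class with bounded degree and boundedly many sources has regret polylogarithmic in $n$.
3. If the reward has several parents, or may itself be confounded, the rate becomes $\widetilde\Theta(\min\{T,\kappa+\sqrt{hT}\})$. Here $\kappa$ is the corresponding splitting number, and $h$ is the largest number of ancestors that the reward can have. With no restriction at all on confounders, we characterize the classes that allow polylogarithmic dependence on $n$.
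4. We show that $\kappa$ is NP-hard to approximate within $n^{1-\eta}$, even for causal forests. Unless P = NP, no efficiently computable graph invariant describes the minimax regret.

Lu et al. observed that a learner need not recover the graph. Our lower bounds hold for a learner that is given it. Thus, in the worst case over a class, the only substantial cost is that of finding where the reward is attached.

## 2 Related work

Causal bandits with a known graph were introduced by Lattimore et al. (2016). Lee and Bareinboim (2018) showed that under confounding the best intervention may lie above the reward's parents. Park and Lee (2026) prune the action set using an equivalence class that already contains the reward.

Several papers dispense with the equivalence class. Konobeev et al. (2023) search for the reward's parents by random pivoting, which takes about $n/\log n$ tests on a complete binary tree. Elahi et al. (2024) allow confounders and multi-node interventions, with regret polynomial in $n$. Shahverdikondori et al. (2026) drop the identifiability assumptions and show that single-node interventions then gain nothing over MAB algorithms. Malek et al. (2023) and Yan and Tajer (2024) assume additive or linear models. To our knowledge, no earlier work gives matching bounds for each class, or regret polylogarithmic in $n$ in this model when confounders are present.

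Our algorithm borrows from two areas. In intervention design, central nodes are due to Greenewald et al. (2019), and were extended to cliques by Squires et al. (2020) and Choo et al. (2022). Our subroutine Descend is a version of the random-pivot search of Shiragur et al. (2023). In query learning, greedy splitting of a *known* hypothesis class is classical (Hegedüs, 1995; Dasgupta, 2004). For one known graph, our parameter is a variant of the density of Bshouty and Makhoul (2018), and the search is that of Tao et al. (2019).

Our two main new steps are finding a good splitting node when the orientation is unknown (Lemma 5), and reducing a confounded graph to an equivalent one with no unresolved confounding (Lemma 6).

## 3 Preliminaries

### 3.1 Causal Models

The observed variables are $\mathcal X=(X_v)_{v\in V}$, where $|V|=n\ge2$ and $X_v\in\{0,\dots,K-1\}$. A causal model is a directed acyclic graph (DAG) with a conditional distribution at each node. Its nodes are the observed variables, any number of parentless hidden variables, and a childless reward $\mathbf R$. We write $\mathrm{Pa},\mathrm{Ch},\mathrm{An},\mathrm{De}$ for parents, children, ancestors and descendants in $V$. Each vertex is its own ancestor and descendant.

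**Definition 1 (MAG and PAG).** The *maximal ancestral graph* (MAG) $M$ of the model joins $u,v\in V$ if no subset of $V\setminus\{u,v\}$ d-separates them. The edge is $u\to v$ if $u$ is an ancestor of $v$, and $u\leftrightarrow v$ if neither is an ancestor of the other. MAGs with the same separations form a Markov equivalence class, and we call them its *members*. The *partial ancestral graph* (PAG) $\mathcal P$ shows each tail or arrowhead common to all members, and a circle at every other edge end.

Every edge of $\mathcal P$ has an arrowhead, except for the *circle edges*, which have circles at both ends. The connected components of the graph of circle edges are the *chain components*. The *pieces* of a vertex set are the connected components that it induces in this graph.

A path $u,v,w$ is *unshielded* if $u$ and $w$ are not adjacent, and it is a *collider* if both edges have arrowheads at $v$. An orientation of an undirected graph is *moral* if it is acyclic and has no unshielded collider.

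**Definition 2 (Completion).** A *completion* of $\mathcal P$ turns every edge $\circ\!\!\to$ into $\to$ and gives every chain component a moral orientation.

If the class contains a DAG, its completions are exactly its DAGs. The PAG then carries the same information as the essential graph used by Lu et al. We use the following known facts.

- **(F1)** A MAG has the same ancestor relations as its causal model. Members of a class have the same adjacencies and unshielded colliders. Each member is the MAG of the DAG obtained by replacing each bidirected edge with a hidden common parent (Richardson and Spirtes, 2002; Zhang, 2008).
- **(F2)** Chain components are chordal, and every completion is a member (Zhang, 2008, Lemma 4.1 and Theorem 2).
- **(F3)** In a chordal graph, the vertices outside any given clique can be removed one at a time, each being *simplicial* (having a clique as its neighborhood) when removed (Dirac, 1961). If all vertices are removed in this way, directing each edge toward the end removed first gives a moral orientation.
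- **(F4)** A chordal graph on $z$ vertices has a clique whose removal leaves components of size at most $z/2$ (Gilbert et al., 1984). This clique and all maximal cliques can be found in polynomial time.

Since unshielded colliders are common to all members, we have:

$(*)$ The neighbors of $v$ whose edges have an arrowhead at $v$ in $M$, but a circle at $v$ in $\mathcal P$, are pairwise adjacent.

**Definition 3 (Ambiguity).** The *ambiguity* of $M$ is the largest number, over $v$, of edges $v\leftrightarrow u$ of $M$ that have a circle at $v$ in $\mathcal P$.

The members of ambiguity zero are the completions. They include the graph of every model without hidden confounders. By $(*)$, the ambiguity is always less than the clique number of $\mathcal P$, however many hidden variables there are.

### 3.2 Causal Bandit Problems

The actions are $\mathrm{do}()$ and $\mathrm{do}(X_v=x)$. After playing $a$, the learner sees $\mathcal X$ and a reward with mean $\mu_a\in[0,1]$ and 1-subGaussian noise. The regret is $R_T=T\max_a\mu_a-\sum_{t\le T}\mu_{a_t}$.

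Let $U\subseteq V$ be the unknown set of observed parents of $\mathbf R$, with $1\le|U|\le k$. In the *basic setting*, $k=1$ and $\mathbf R$ has no hidden parent. The other settings allow $k\ge2$, hidden parents of $\mathbf R$, or both.

**Assumption 1.** The distribution of $\mathcal X$ is faithful to $M$, so that it determines $\mathcal P$.

**Assumption 2 (Causal Effect Identifiability).** If $v\to u$ in $M$, then $|P(X_u=y\mid \mathrm{do}(X_v=x))-P(X_u=y)|>\varepsilon$ for some $x,y$.

**Assumption 3 (Reward Identifiability).** If $v\in\mathrm{An}_M(U)$, then $|\mu_{\mathrm{do}(X_v=x)}-\mu_{\mathrm{do}()}|\ge\Delta$ for some $x$.

The learner knows $\mathcal P$, the setting, and $K,k,\Delta,\varepsilon,T$. The model of Lu et al. is the basic setting without hidden variables. We put
$$\gamma=\min\{\Delta,\varepsilon\},\qquad B=\left\lceil 32\gamma^{-2}\log(8n^2K^2T)\right\rceil .$$

### 3.3 The Splitting Number

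A *hypothesis* is a pair $(W,w)$ with $w\in W\subseteq V$ and $|W|\le k$. It says that $U=W$ and that the *marked* parent $w$ has yet to be found. The set $\Theta_k$ of hypotheses has size at most $n^k$. For a member $M$, a set $S\subseteq\Theta_k$ and a vertex $v$, let
$$S_v^-=\{(W,w)\in S: v\in \mathrm{An}_M(W)\},\qquad S_v^+=\{(W,w)\in S: v\notin \mathrm{An}_M(W)\text{ or }w=v\}.$$
Learning that $v$ does not affect the reward disposes of $S_v^-$. Learning that it does disposes of $S_v^+$. The *score* of $v$ is $\mathrm{sc}_M(v,S)=\min\{|S_v^-|,|S_v^+|\}$.

**Definition 4 (Splitting Number).** Let
$$\kappa_k(M)=\max_{\emptyset\ne S\subseteq\Theta_k}\ \frac{|S|}{\max_v \mathrm{sc}_M(v,S)}\in[1,n].$$
The *splitting number* $\kappa_k$ of $\mathcal P$ is the maximum of this quantity over completions. We write $\kappa_k^*$ for its maximum over all members.

For $k=1$, hypotheses are just vertices. Then $\kappa_1$ is large when some completion has a vertex set of which every vertex reaches either a tiny fraction or nearly all.

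Finally, let $h_k$ be the maximum of $|\mathrm{An}_D(W)|$ over completions $D$ and sets $W$ with $|W|\le k$. We put
$$H=1\ \text{ in the basic setting},\qquad H=h_k\ \text{ otherwise}.$$

## 4 BN-UCB for arbitrary equivalence classes

We first treat ambiguity zero, which covers every DAG.

**Theorem 1 (Regret Guarantee for Algorithm 1).** Let $\mathcal P$ be any PAG, and suppose that $M$ is an unknown completion of it. Under Assumptions 1–3, BN-UCB satisfies
$$\mathbb E[R_T]=O\!\left(KB\,(k\kappa_k\log^3 n+H)+\sqrt{HKT}\right).$$
It does not need to know $\kappa_k$ or $H$. Its expected running time is polynomial in $n^k$, $K$ and $T$.

The bound is easy to evaluate on many graphs. Let $b$ be the smallest number such that every completion has at most $b$ sources (parentless vertices), and has out-degree at most $b$ in the transitive reduction of its directed edges.

**Proposition 1.** We have $\kappa_1\le2b$ and $\kappa_k\le4bh_k$. If $\mathcal P$ has a single chain component, then $\kappa_1\ge b$.

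For a tree, $b$ is the maximum degree, and we recover the bound of Lu et al. up to logarithmic factors. A complete graph has $b=1$, and a grid directed away from one corner has $b\le4$. On both, the dependence on $n$ drops from linear to polylogarithmic.

### 4.1 Description for BN-UCB

To *test* a vertex $v$, we play each action $\mathrm{do}(X_v=x)$ for $B$ rounds and compare the results with $B$ samples of $\mathrm{do}()$. We declare a neighbor to be a child if one of its empirical marginal probabilities moves by more than $\gamma/2$. We call the test *positive* if an empirical mean reward moves by more than $\gamma/2$. Results are stored and reused.

With high probability, a test reveals $\mathrm{Ch}_M(v)$ and whether $v\in\mathrm{An}_M(U)$. The children determine $\mathrm{De}_M(v)$ by Lemma 1. In a completion they also determine the parents of $v$.

> **Algorithm 1: Balanced Node UCB (BN-UCB)**
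>
> 1. Play $\mathrm{do}()$ for $B$ rounds. Set $S\leftarrow\Theta_k$ and $F\leftarrow\emptyset$.
> 2. **Stage 1.** While $S\ne\emptyset$, let $v\leftarrow$ Find Balanced Node$(S)$ (Algorithm 2) and test $v$. If the test is positive, add $v$ to $F$ and remove $S_v^+$ from $S$. Otherwise remove $S_v^-$.
> 3. **Stage 2.** In the basic setting, let $L$ consist of the vertex of $F$ that descends from all of $F$. Otherwise find $L=\mathrm{An}(F)$ by testing vertices and moving to their parents.
> 4. **Stage 3.** Run MOSS, a minimax-optimal version of UCB, on $\mathrm{do}()$ and the actions $\mathrm{do}(X_v=x)$ with $v\in L$.

**Stage 1.** The true graph has a vertex of score at least $|S|/\kappa_k$. The difficulty is that scores depend on the unknown orientation, and there may be $\Omega(n)$ chain components in which to look.

The learner therefore first plays the adversary's part, without intervening. It tries to orient each chain component so that no vertex has a high score, using a greedy procedure called Peel. By the definition of $\kappa_k$, Peel must get stuck on some component. We show that the stuck configuration forces a high-scoring vertex in *every* orientation of that component. A binary search, Descend, then finds such a vertex in the true orientation with $O(\log^2n)$ tests.

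**Stages 2 and 3.** Stage 1 ends with $U\subseteq F\subseteq\mathrm{An}(U)$. Hence $|L|\le H$, and the reduced action set contains an optimal action.

## 5 Extension of BN-UCB to general hidden confounders

If $M$ has positive ambiguity, a test of $v$ cannot tell a parent of $v$ from a vertex that merely shares a hidden cause with it. The tree structure behind binary search also disappears. We restore it by letting BN-UCB interact with a fictitious completion $D$ that contains all directed edges of $M$. One test in $D$ can be simulated exactly by a few tests in $M$.

**Theorem 2 (Regret Guarantee with Bounded Ambiguity).** Suppose that $M$ has ambiguity at most a known number $c$. Under Assumptions 1–3, BN-UCB with simulated tests satisfies
$$\mathbb E[R_T]=O\!\left(KB\,(c+\log n)(k\kappa_k\log^3 n+H)+\sqrt{HKT}\right),$$
with running time as in Theorem 1.

One may always take $c$ to be the clique number or the maximum degree of $\mathcal P$. Outside the basic setting, the regret already depends on $h_k$, and we can exchange $c$ for a power of $h_k$.

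**Theorem 3 (Regret Guarantee with Arbitrary Confounders).** Under Assumptions 1–3, with no restriction on hidden variables, a variant of BN-UCB satisfies
$$\mathbb E[R_T]=O\!\left(KB\,k\,\kappa_k(M)\,h_k^2\log n+\sqrt{h_kKT}\right).$$

## 6 Lower bounds

The following bound applies to each class individually.

**Theorem 4 (Minimax Lower Bound for Every Class).** Let $K\ge4$, $\Delta\le1/8$ and $\varepsilon\le1/2$. For every PAG, setting, horizon and policy, some instance of ambiguity zero satisfies Assumptions 1–3 and has
$$\mathbb E[R_T]=\Omega\!\left(\min\{T,\ \kappa_k+\sqrt{HKT}\}\right).$$
This holds even if the policy is told the graph and the conditional distributions of all variables other than $\mathbf R$. If the ambiguity is unrestricted, $\kappa_k$ can be replaced by $\kappa_k^*$.

When the class contains a DAG and the reward is unconfounded, these instances have no hidden variables.

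**Corollary 1 (Classification).** Fix $K\ge 4$, $k$, $\Delta\le1/8$ and $\varepsilon\le1/2$. Call a family of PAGs *easy* if regret $\sqrt T\,\mathrm{polylog}(nT)$ is achievable on it at every horizon.

(a) For each fixed bound on the ambiguity, the minimax regret on $\mathcal P$ is
$$\widetilde\Theta\!\left(\min\{T,\ \kappa_k+\sqrt{HT}\}\right),$$
where $\widetilde\Theta$ hides powers of $\log(nT)$. A family is easy if and only if $\kappa_k$ and $H$ are polylogarithmic in $n$.

(b) If hidden confounders are unrestricted and may affect the reward, a family is easy if and only if $\kappa_k^*$ and $h_k$ are polylogarithmic in $n$.

*Proof.* Combine Theorems 2–4 with $R_T\le T$ and $\min\{T,H\}\le\sqrt{HT}$. For necessity, take $T$ to be the relevant splitting number rounded up, and then take $T=H$. Both horizons are at most $n$, and at both the regret is $\Omega(T)$. ∎

**Remark on the ambiguity.** The factor $c$ in Theorem 2 is necessary. Let $\mathcal P$ consist of $m$ disjoint complete graphs on $c+1$ vertices, so that $\kappa_1\le2m$. The member $M$ with all edges bidirected has ambiguity $c$ and $\kappa_1(M)=m(c+1)$. The proof of Theorem 4 then gives regret $\Omega(\min\{T,(c+1)\kappa_1\})$.

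One might hope to express $\kappa_1$ through degrees, clique numbers or similar quantities. The next result rules this out unless P = NP.

**Theorem 5 (Hardness of Predicting the Regret).** For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $\kappa_1\le n^\eta$ from $\kappa_1\ge n^{1-\eta}$. This holds even for classes of DAGs whose chain components have at most two vertices.

By Corollary 1, it is therefore NP-hard to tell whether the minimax regret in the basic setting at $T=n$ is $\widetilde O(\sqrt n)$ or $\Omega(n^{1-\eta})$.

## 7 Discussion

We determined the minimax regret of single-node interventions on every Markov equivalence class. It is governed by the splitting number and, outside the basic setting, by the number of possible ancestors of the reward. The second quantity can matter greatly. On a path, one extra reward parent or one hidden parent of the reward changes the rate from $\sqrt T$ to $\min\{T,\sqrt{nT}\}$.

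Several questions remain open. Our bounds match only up to logarithmic factors and for fixed $K,k,\Delta,\varepsilon$. The lower bound uses $K\ge4$, and binary variables may be easier. In the basic setting with unbounded ambiguity, our bounds can differ by the factor $c$. Finally, interventions on several variables can block paths, so they will need a different parameter.

## A Proof for Theorems

### A.1 Graphical lemmas

Versions of these three lemmas appear in Wang et al. (2023), Choo and Shiragur (2023) and Zhang (2008), respectively. We prove the forms that we need.

For adjacent $v,u$, let $\Lambda(v,u)$ be the set of last vertices of walks $v,u,\dots$ in which every three consecutive vertices form an unshielded non-collider. It contains $u$, and it can be computed from $\mathcal P$ by a search over ordered edges.

**Lemma 1.** Let $M$ be a member. If the edge between $v$ and $u$ has an arrowhead at $u$, then $\Lambda(v,u)\subseteq\mathrm{De}_M(u)$. Moreover,
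$$\mathrm{De}_M(v)=\{v\}\cup\bigcup_{u\in\mathrm{Ch}_M(v)}\Lambda(v,u).$$

*Proof.* A walk that enters a non-collider through an arrowhead leaves it along a directed edge. Induction gives the first claim and the inclusion $\supseteq$. Conversely, a shortest directed path has no chord, since a chord would be directed forward. Its consecutive triples are therefore unshielded non-colliders. ∎

Fix a moral orientation of a chain component, and let $A$ be a connected subset of the component. Write $\tau_A(v)$ for the set of descendants of $v$ in the subgraph induced on $A$.

**Lemma 2.** (a) The set $\tau_A(v)$ is the piece of $A\setminus\mathrm{Pa}(v)$ that contains $v$.

(b) The sets $\tau_A(v)$ are the subtrees of a rooted spanning tree of $A$. The subtrees of the children of $v$ in this tree are the pieces of $\tau_A(v)\setminus\{v\}$.

*Proof.* A shortest path from $v$ within $A\setminus\mathrm{Pa}(v)$ is chordless and starts with an outgoing edge, so morality makes it directed. Conversely, directed paths from $v$ avoid $\mathrm{Pa}(v)$. This proves (a). In particular, a source of a connected set reaches the whole set.

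Let $J$ be a piece of $\tau_A(v)\setminus\{v\}$, and let $w$ be its source. Since $J$ is closed under children in $A$, we have $J=\tau_A(w)$. The predecessor of $w$ on a directed path from $v$ in $A$ lies in $J\cup\{v\}$, so it is $v$. Recursing from the source of $A$ gives (b). ∎

For a subset $Y$ of a chain component, let $\overline Y$ consist of $Y$ and all chain components reachable from it. Here we reach components along edges $\to$ or $\circ\!\!\to$ of $\mathcal P$. The first edge starts in $Y$, and each later edge starts anywhere in the component where the previous one ended. Clearly $\overline{Y\cup Y'}=\overline Y\cup\overline{Y'}$.

**Lemma 3.** (a) Every edge inside a chain component is a circle edge.

(b) If $D$ is a completion and $v$ lies in the chain component $C$, then $\mathrm{De}_D(v)=\overline{\tau_C(v)}$. In particular, this set depends only on the orientation of $C$.

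*Proof.* By (F2), (F3) and Lemma 2, each vertex $v$ is an ancestor of its whole chain component in some member. So no edge inside the component has an arrowhead at $v$ in $\mathcal P$. This proves (a).

Suppose that $\mathcal P$ has $u\to w$ or $u\circ\!\!\to w$, and that a circle edge joins $w$ to $w'$. Take completions in which $w$ and $w'$, respectively, are the source of their component. They disagree on whether $u,w,w'$ is a collider, so $u$ and $w'$ are adjacent. The first completion has $u\to w\to w'$, and hence $u\to w'$. This edge joins different components, so every completion has it. It follows that $u$ is a parent of the whole component of $w$ in every completion, which gives (b). ∎

### A.2 Proof for Theorem 1

Until the last two paragraphs of this subsection, we assume that all tests are correct. Algorithms 2–4 are given in Appendix B.

**Lemma 4 (Descend).** Let $A$ be a connected subset of a chain component, and let $\Pi$ be a property of sets that holds for $A$. Algorithm 4 returns a vertex $u$ such that $\Pi$ holds for $\tau_A(u)$ and fails for every piece of $\tau_A(u)\setminus\{u\}$. It uses $O(\log^2n)$ tests in expectation.

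*Proof.* By Lemma 2(a), testing $v$ reveals $\tau_A(v)$. In the tree of Lemma 2(b), call $v$ *good* if $\Pi$ holds for $\tau_A(v)$. Both updates in the algorithm preserve the following invariant: $Z$ is connected in the tree, its top vertex is good, and no vertex of $Z$ has a good child outside $Z$. In particular, $Z$ never becomes empty.

The clique $Q$ is totally ordered by the orientation. After $v$ is tested, the vertices of $Q$ that remain in $Z$ are all before $v$ or all after it. So with probability at least $1/2$, the size of $Q\cap Z$ falls to at most three quarters of its value. A phase thus takes $O(\log n)$ tests in expectation.

At the end of a phase, $Z$ is connected and avoids $Q$, so its size has at least halved. The algorithm therefore returns within $\log_2n+1$ phases. ∎

Fix $S$ and a chain component $C$. For $Y\subseteq A\subseteq C$, define
$$\phi(Y)=\frac{|\{(W,w)\in S: W\cap\overline Y\ne\emptyset\}|}{|S|},\qquad 
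\psi_A(Y)=\begin{cases}1&\text{if $Y$ has a neighbor in }C\setminus A,\\ \phi(Y)&\text{otherwise.}\end{cases}$$
Both functions are monotone and subadditive, and they are computed without interventions. By Lemma 3, $|S_v^-|=\phi(\tau_C(v))\,|S|$ in every completion.

**Lemma 5 (Peel).** Let $0<\alpha\le1/4$.

(a) If Algorithm 3 succeeds on $C$, then $C$ has a moral orientation in which every $v$ satisfies $\phi(\tau_C(v))<\alpha$ or $\phi(\tau_C(v))>1-2\alpha$.

(b) If it gets stuck, then Steps 3 and 4 of Algorithm 2 return a vertex $v$ with $\alpha\le\phi(\tau_C(v))\le1-\alpha$ in the true orientation.

*Proof.* If $\phi(C)<\alpha$, any moral orientation satisfies (a). Assume that $\phi(C)\ge\alpha$.

Consider a step that removes $Y=\{u\}\cup J_1\cup\dots\cup J_m$ from $A$. The neighbors in $A$ of each $J_i$ lie in $J_i\cup Q$. By (F3), applied to $Q\cup J_1\cup\dots\cup J_m$, the vertices of the $J_i$ can be removed one at a time as simplicial vertices. The remaining neighbors of $u$ then lie in $Q$, so $u$ can be removed next. Thus Peel only removes simplicial vertices, and $A$ stays connected.

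(a) Take the moral orientation given by this order of removal, and consider one step. Each $J_i$ has $\psi_A(J_i)<1$, so it has no neighbor removed in an earlier step. Hence every $v\in J_i$ has $\tau_C(v)\subseteq J_i$, and $\phi(\tau_C(v))<\alpha$.

The parents of $u$ in $C$ lie in $Q\setminus\{u\}$, so $\tau_C(u)\supseteq Y$ by Lemma 2(a). If $Y$ has no neighbor in $C\setminus A$, then $\phi(\tau_C(u))\ge\psi_A(Y)>1-2\alpha$. Otherwise $Y$ is adjacent to a set $Y'$ removed in an earlier step, with distinguished vertex $u'$. The set $Y'$ is connected and avoids $\mathrm{Pa}(u)$, so $u'\in\tau_C(u)$. By induction on the steps, $\phi(\tau_C(u))\ge\phi(\tau_C(u'))>1-2\alpha$.

(b) Let $A\ne\emptyset$ be the set at which Peel is stuck. Then $\psi_A(A)\ge\alpha$, because either $A=C$ or $A$ has a neighbor in $C\setminus A$. We claim that Step 3 finds a set $J$ with $\alpha\le\psi_A(J)\le1-\alpha$. This is clear if $\psi_A(A)\le1-\alpha$.

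Otherwise Lemma 4 gives $u$ such that $\psi_A(\tau_A(u))>1-\alpha$, while every piece of $\tau_A(u)\setminus\{u\}$ has $\psi_A\le1-\alpha$. Call these pieces *branches*. By Lemma 2(a), the branches are exactly the pieces of $A\setminus(\mathrm{Pa}(u)\cup\{u\})$ adjacent to $u$. Suppose, for a contradiction, that every branch has $\psi_A<\alpha$.

By morality, $u$ and its parents in $A$ form a clique. Extend it to a maximal clique $Q$ of $A$. The added vertices are pairwise adjacent children of $u$, so they lie in one branch $J_0$. If there are none, put $J_0=\emptyset$. The pieces of $A\setminus Q$ adjacent to $u$ are then the branches other than $J_0$, together with some subsets of $J_0$. Each has $\psi_A<\alpha$. Their union $Y$ with $u$ satisfies $Y\cup J_0=\tau_A(u)$, so
$$\psi_A(Y)\ge\psi_A(\tau_A(u))-\psi_A(J_0)>1-2\alpha .$$
Peel could therefore have removed $Y$. This contradiction proves the claim.

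In both cases $J=\tau_A(v)$ for the source $v$ of $J$, and Step 4 returns $v$. Since $\psi_A(J)<1$, the set $J$ has no neighbor in $C\setminus A$. Hence $\tau_C(v)=J$ and $\phi(J)=\psi_A(J)$. ∎

*Proof for Theorem 1.* Suppose that Algorithm 2 passes a value $\alpha$ without returning. Then every vertex is marked in fewer than $\alpha|S|$ hypotheses, and Peel succeeds on every chain component. Combine the orientations from Lemma 5(a) into one completion. By Lemma 3(b), every vertex of this completion has $|S_v^-|<\alpha|S|$ or $|S_v^+|<3\alpha|S|$. Definition 4 then gives $\alpha>1/(3\kappa_k)$.

The algorithm therefore returns at some $\alpha\ge1/(6\kappa_k)$. The returned vertex has true score at least $\alpha|S|$, by Step 1 or by Lemma 5(b). Only the last value of $\alpha$ uses tests, and it uses $O(\log^2n)$ in expectation.

Each iteration of Stage 1 thus removes at least a $1/(6\kappa_k)$ fraction of $S$. There are at most $6\kappa_kk\ln n+1$ iterations, and $O(k\kappa_k\log^3n)$ tests in expectation. For $u\in U$, the hypothesis $(U,u)$ is removed only when $u$ is added to $F$. So Stage 1 ends with $U\subseteq F\subseteq\mathrm{An}(U)$.

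In the basic setting, $L=U=\{u\}$. Every $\mu_a$ is then a weighted average of the values $\mu_{\mathrm{do}(X_u=x)}$, so one of these actions is optimal. Otherwise $L=\mathrm{An}(U)$, which takes at most $h_k$ tests to list, and every intervention outside $L$ has mean $\mu_{\mathrm{do}()}$. In both cases Stage 3 has at most $HK+1$ actions, including an optimal one. Its expected regret is $O(\sqrt{HKT}+HK)$ (Lattimore and Szepesvári, 2020, Theorem 9.1).

It remains to justify the tests. Draw in advance the $B$ samples that tests would use for each action. There are at most $(nK+1)^2$ empirical means and marginal probabilities. Each errs by $\gamma/4$ or more with probability at most $2e^{-B\gamma^2/32}$. So with probability at least $1-1/T$ none does, and this event is independent of the algorithm's random choices. On this event all tests are correct, by Assumptions 2 and 3 and because an intervention affects only descendants. If the algorithm meets inconsistent answers, it plays arbitrarily. The bad event adds at most $1$ to the expected regret.

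Each test costs at most $KB$ regret, which gives the stated bound. The running time follows from (F4) and $|\Theta_k|\le n^k$. ∎

### A.3 Proof for Proposition 1

Fix a completion and a set $S$. Call $v$ *heavy* if $|S_v^-|>|S|/2$. The score of any other vertex equals $|S_v^-|$. In this proof, children are taken in the transitive reduction.

Let $k=1$. If no vertex is heavy, some source has score at least $|S|/b$. Otherwise take a heavy $v$ with no heavy child. If at most half of $S$ consists of proper descendants of $v$, then $v$ has score at least $|S|/2$. If more than half does, some child of $v$ has score at least $|S|/(2b)$.

For general $k$, there are fewer than $2h_k$ heavy vertices, since $\sum_v|S_v^-|\le h_k|S|$. Assign each hypothesis $(W,w)$ to $w$ if $w$ is heavy. Otherwise assign it to a topmost non-heavy ancestor of $w$, which is a source or a child of a heavy vertex. At most $4bh_k$ vertices receive hypotheses, and each has score at least the number it receives.

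With a single chain component, the transitive reduction is the tree of Lemma 2. If $S$ is the set of children of one vertex, every score is at most $1$. Hence $\kappa_1\ge b$. ∎

### A.4 Proof for Theorem 2

Zhang and Spirtes (2005) showed that some completion contains all directed edges of $M$. We need one that can be explored with few tests. Order $V$ by decreasing $|\mathrm{De}_M(v)|$, breaking ties by a fixed indexing. Let $D$ be obtained from $\mathcal P$ by turning $\circ\!\!\to$ into $\to$ and directing each circle edge toward its later end.

**Lemma 6 (Simulation).** For every member $M$, the graph $D$ is a completion that contains all directed edges of $M$. Suppose that $M$ has ambiguity at most $c$. Then for any $v$, an expected $O(c+\log n)$ tests in $M$ determine $\mathrm{Ch}_D(v)$ and whether $v\in\mathrm{An}_D(U)$.

*Proof.* If $u\to v$ in $M$, then $u$ precedes $v$. So all directed edges of $M$ are in $D$, and all arrowheads of $D$ are in $M$. By $(*)$ and Lemma 3(a), the orientation of each chain component is moral. Thus $D$ is a completion. If $c=0$, then $D=M$, so assume that $c\ge1$.

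*Finding the children.* Test $v$. The only edges at $v$ whose direction in $D$ is still unknown are the circle edges to non-children of $v$ in $M$. Let $Q$ be the set of their other ends. By $(*)$ and Lemma 3(a), $Q$ is a clique of circle edges. Two vertices of $Q$ that are incomparable in $M$ are therefore joined by $\leftrightarrow$. Hence each vertex of $Q$ is incomparable with at most $c$ others in $Q$.

Call $w\in Q$ a *spouse* if $w\leftrightarrow v$ in $M$. There are at most $c$ spouses. All other vertices of $Q$ are parents of $v$ in both $M$ and $D$. Every $M$-descendant in $Q$ of a spouse is a spouse, because a spouse is not an ancestor of $v$.

We claim that if $u\in Q$ has more than $2c$ $M$-descendants in $Q$, then they include every spouse $w$. Otherwise none of them is an ancestor of $w$. Each is then a descendant of $w$ or incomparable with $w$, so there are at most $2c$ of them.

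Start with $Z=Q$. While $|Z|>12c$, test a uniformly random $u\in Z$. If $|Z\cap\mathrm{De}_M(u)|>2c$, replace $Z$ by this intersection. By the claim, $Z$ always contains all spouses.

The $i$th vertex of $Z$ from the end of the order has between $i-c$ and $i$ descendants in $Z$. If $|Z|/4<i\le3|Z|/4$, then $i-c>2c$, so choosing this vertex shrinks $Z$ by at least a quarter. This happens with probability at least $1/3$. The loop thus takes $O(\log n)$ tests in expectation.

Now test all vertices left in $Z$. By Lemma 1, this reveals their numbers of descendants, and hence their positions relative to $v$. We have found $\mathrm{Ch}_D(v)$.

*Finding the answer.* Let $E=\mathrm{Ch}_D(v)\setminus\mathrm{Ch}_M(v)$. Each $u\in E$ has $v\leftrightarrow u$ in $M$, with a circle at $v$ in $\mathcal P$. So $|E|\le c$. Applying Lemma 1 first to $D$ and then to $M$ gives
$$\mathrm{De}_D(v)=\{v\}\cup\bigcup_{u\in\mathrm{Ch}_D(v)}\Lambda(v,u)\ \subseteq\ \mathrm{De}_M(E\cup\{v\})\ \subseteq\ \mathrm{De}_D(v).$$
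Hence $v\in\mathrm{An}_D(U)$ exactly when some vertex of $E\cup\{v\}$ tests positive. ∎

*Proof for Theorem 2.* With simulated tests, Stages 1 and 2 run exactly as they would on the completion $D$ with parent set $U$. Since $\mathrm{An}_D(U)\supseteq\mathrm{An}_M(U)$, Stage 3 still has an optimal action. The proof of Theorem 1 applies, with the expected number of tests multiplied by $O(c+\log n)$. ∎

### A.5 Proof for Theorem 3

We first show how to list ancestors in $M$. After testing $v$, its *candidate parents* are the neighbors $u\notin\mathrm{Ch}_M(v)$ whose edge has no arrowhead at $u$ in $\mathcal P$. By $(*)$, the candidates joined to $v$ by circle edges form a clique with $v$. Apply (F3), removing first the rest of the chain component and then $v$. This gives a completion in which all candidates are parents of $v$, so there are fewer than $h_1$ of them. Testing them reveals $\mathrm{Pa}_M(v)$.

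By Lemma 6, $|\mathrm{An}_M(W)|\le h_k$ whenever $|W|\le k$. So we can list and test all of $\mathrm{An}_M(W)$ with at most $h_k^2$ tests.

Modify Stage 1 as follows. In each iteration, draw $(W,w)$ uniformly from $S$ and list $\mathrm{An}_M(W)$. Then apply the update of Algorithm 1 for every vertex listed.

Call $v$ *useful* if $\mathrm{sc}_M(v,S)\ge|S|/(2\kappa_k(M))$. Let $S_0$ be the set of hypotheses in $S$ whose $W$ has no useful ancestor. Suppose that $|S_0|>|S|/2$. Then some $v$ has $\mathrm{sc}_M(v,S_0)\ge|S|/(2\kappa_k(M))$. Scores are monotone in the set, so $v$ is useful. Its score on $S_0$ is positive, so it is also an ancestor for some hypothesis in $S_0$. This is a contradiction.

Each iteration therefore removes at least a $1/(2\kappa_k(M))$ fraction of $S$ with probability at least $1/2$. The expected number of iterations is $O(k\kappa_k(M)\log n)$. Stage 2 lists $\mathrm{An}_M(F)=\mathrm{An}_M(U)$ with at most $h_k^2$ tests. The rest is as in Theorem 1. ∎

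### A.6 Proof for Theorem 4

We construct three families of instances. Within each family only the reward mechanism varies, so revealing the rest of the model gives no information. As in the lower bounds of Lu et al., the best action uses a value that occurs only under intervention.

Given a member, replace each bidirected edge by a hidden binary common parent, on which the mechanisms do not yet depend. Let $X_v=1$ if some observed parent equals $1$, and let $X_v=0$ otherwise. Then $\mathrm{do}(X_v=1)$ sets exactly $\mathrm{De}(v)$ to $1$. Under every other kind of action, no observed variable equals $1$.

All rewards will be Bernoulli, so the noise is 1-subGaussian. In every instance, the effects in Assumptions 2 and 3 are at least $1$ and $1/4$, respectively. We restore faithfulness at the end.

**The splitting term.** Let $M$ be any member, let $\kappa=\kappa_k(M)$, and let $S$ attain this value. Instance $(W,w)\in S$ has $U=W$. Its mean reward is

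- $1$ if $X_w=2$;
- otherwise $1/4$ if some variable in $W$ equals $1$;
- otherwise $1/2$.

Every action other than $\mathrm{do}(X_w=2)$ has regret at least $1/2$.

Define a reference environment with the same observed variables. In it, $\mathrm{do}(X_v=1)$ has mean $1/4$ if $|S_v^-|>|S_v^+|$, and all other actions have mean $1/2$. Let $E_v=S_v^+$ if $|S_v^-|>|S_v^+|$, and let $E_v=S_v^-$ otherwise. Then $|E_v|\le|S|/\kappa$. An instance outside $E_v$ agrees with the reference on all interventions on $v$, and its marked vertex is not $v$. All instances agree with the reference on $\mathrm{do}()$.

Run the policy in the reference environment for $t=\min\{T,\lfloor\kappa/2\rfloor\}$ rounds. Independently, draw an instance uniformly from $S$. With probability at least $1/2$, it lies outside $E_v$ for every $v$ on which the policy intervened. Using common randomness, the policy then makes the same $t$ moves on that instance, and none is optimal. The average regret is at least $t/4$. Maximizing over completions, or over all members, gives the term in $\kappa_k$ or $\kappa_k^*$.

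**The square-root term.** We use the standard MAB argument. Suppose that we have a null environment, $m\ge2$ distinct actions $a_i$, and instances $\nu_i$ with the following properties. In the null environment every mean is at most $1/2$. Instance $\nu_i$ differs from it only under $a_i$, where the mean reward given $\mathcal X$ changes from $1/2$ to $1/2+g$. Here $g=\frac18\min\{1,\sqrt{m/T}\}$.

Let $N_i$ count the plays of $a_i$. Each play contributes at most $4g^2$ to the KL divergence from the null environment to $\nu_i$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\frac1m\sum_i\mathbb E_i[N_i]\le\frac1m\sum_i\left(\mathbb E_0[N_i]+Tg\sqrt{2\,\mathbb E_0[N_i]}\right)\le\frac Tm+Tg\sqrt{\frac{2T}m}\le\frac{3T}4 .$$
So some instance has regret at least $gT/4=\frac1{32}\min\{T,\sqrt{mT}\}$. It remains to achieve $m\ge HK/8$ on a completion.

*Unconfounded reward.* If $k=1$, let $L=W$ be a single vertex. If $k\ge2$, choose a completion and a set $W$ with $|W|\le k-1$ such that $L=\mathrm{An}(W)$ has size $h_{k-1}$. Note that $h_k\le h_{k-1}+h_1\le2h_{k-1}$.

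The null mean is $1/4$ if some variable in $W$ equals $1$, and $1/2$ otherwise. For $v\in L$ and $x\ge2$, instance $(v,x)$ adds $g\,\mathbf 1\{X_v=x\}$ to the mean. Its parent set $W\cup\{v\}$ has size at most $k$ and has the same ancestors as $W$. This gives $m=|L|(K-2)$. It settles every case except $k=1$ with a confounded reward and $h_1\ge3$.

*Confounded reward.* We adapt the parity examples of Lee and Bareinboim (2018). Choose a completion and a vertex $r$ with $h_1\ge3$ ancestors, and let $L=\mathrm{An}(r)\setminus\{r\}$. For each $v\in L$, fix a child $s(v)\in\mathrm{An}(r)$. For each $v\in L$ and $x\ge3$, give $s(v)$ a hidden parent $Z_{v,x}$ that is a fair coin. Each coin has only one observed child, so the MAG is unchanged.

Change the mechanism of each $X_u$ as follows. It still equals $1$ if some observed parent does. Otherwise it equals $2$ if some $v$ with $s(v)=u$ has $X_v=2$, or has $X_v=x\ge3$ and $Z_{v,x}=1$. Otherwise it equals $0$. Thus $X_r=2Z_{v,x}$ under $\mathrm{do}(X_v=x)$, for $v\in L$ and $x\ge 3$.

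The null mean is $1/4$ if $X_r=1$, and $1/2$ otherwise. In instance $(v,x)$, the parents of the reward are $X_r$ and $Z_{v,x}$. Its mean is $1/4$ if $X_r=1$, and otherwise
$$\tfrac12+g\,(2Z_{v,x}-1)\,(2\cdot\mathbf 1\{X_r=2\}-1).$$
Under $\mathrm{do}(X_v=x)$ this equals $1/2+g$. Under any other action we have $X_v\ne x$, so $Z_{v,x}$ is independent of $\mathcal X$ and the observations have the null law. This gives $m=(h_1-1)(K-3)\ge h_1K/8$.

**Faithfulness.** For a DAG on finite-valued variables, almost all conditional probability tables give a faithful distribution (Meek, 1995). In each family, apply one small generic perturbation to the tables of the observed and hidden variables. By (F1), Assumption 1 then holds. As the perturbation tends to zero, the mean rewards converge, and the laws of $T$-round histories converge uniformly over policies. For a small enough perturbation, Assumptions 2 and 3 still hold, and the regret bounds lose at most a factor of two. Taking the larger of the two terms proves the theorem. ∎

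### A.7 Proof for Theorem 5

Let $\Gamma$ be a graph on $N$ vertices with independence number $\iota$. It is NP-hard to distinguish $\iota\le N^{\eta/2}$ from $\iota\ge N^{1-\eta/2}$ (Håstad, 1999; Zuckerman, 2007). Put $t=\lceil2/\eta\rceil$ and $m=tN$.

Create a *bottom* vertex for each $x\in V(\Gamma)^t$. For each $j\le t$ and $i\in V(\Gamma)$, define the disjoint sets
$$A_{ji}=\{x:x_j=i\},\qquad A'_{ji}=\{x: x_j\text{ is adjacent to }i\}.$$
For each such $(j,i)$, create a pair of adjacent *top* vertices. One is a parent of all bottom vertices outside $A_{ji}$, and the other is a parent of all bottom vertices outside $A'_{ji}$. Thus $n=N^t+2m$.

Every bottom vertex has a parent in every pair, so every edge into it belongs to an unshielded collider. The DAGs of the class are therefore obtained by orienting the $m$ pairs freely. The source of a pair reaches all bottom vertices. The other vertex reaches all except $A_{ji}$, or all except $A'_{ji}$. Call the omitted set *exposed*. The orientation can expose either set.

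Let $I$ be a maximum independent set, and let $S=I^t$. Then $S$ misses $A'_{ji}$ if $i\in I$, and misses $A_{ji}$ otherwise. Expose the missed set in each pair. Every top vertex now reaches all of $S$, so all scores are at most $1$. Hence $\kappa_1\ge\iota^t$.

Conversely, take any completion and any $S$, and let $s\ge1$ be the largest score. Discard the at most $2m$ top vertices from $S$. For each pair, discard at most $s$ further elements so that what remains is inside the exposed set or disjoint from it. The remainder misses $A_{ji}$ or $A'_{ji}$ for all $j,i$. Each of its coordinate projections is then independent in $\Gamma$, so it has at most $\iota^t$ elements. This gives $|S|\le\iota^t+ms+2m$, and therefore
$$\iota^t\le\kappa_1\le\iota^t+3tN .$$
For large $N$, the two cases give $\kappa_1\le n^\eta$ and $\kappa_1\ge n^{1-\eta}$, respectively. ∎

## B Algorithms

The sets $\tau_A(v)$ are defined in Section A.1, and the functions $\phi$ and $\psi_A$ in Section A.2.

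> **Algorithm 2: Find Balanced Node$(S)$**
>
> For $\alpha=1/4,1/8,1/16,\dots$:
>
> 1. If some $v$ is the marked vertex of at least $\alpha|S|$ hypotheses in $S$, return $v$.
> 2. Run Peel$(C,\alpha)$ on every chain component $C$. If all runs succeed, go to the next $\alpha$. Otherwise fix a component $C$ on which Peel is stuck, at the set $A$.
> 3. If $\psi_A(A)\le1-\alpha$, set $J\leftarrow A$. Otherwise let $u\leftarrow$ Descend$(A,\Pi)$, where $\Pi(Y)$ means $\psi_A(Y)>1-\alpha$. Let $J$ be a piece of $\tau_A(u)\setminus\{u\}$ with $\psi_A(J)\ge\alpha$.
> 4. Return Descend$(J,\Pi')$, where $\Pi'(Y)$ means $Y=J$.

> **Algorithm 3: Peel$(C,\alpha)$** (uses no interventions)
>
> 1. If $\phi(C)<\alpha$, report success. Otherwise set $A\leftarrow C$.
> 2. For each maximal clique $Q$ of $A$ and each $u\in Q$, let $J_1,\dots,J_m$ be the pieces of $A\setminus Q$ adjacent to $u$. Call $Y=\{u\}\cup J_1\cup\dots\cup J_m$ *removable* if $\psi_A(J_i)<\alpha$ for all $i$ and $\psi_A(Y)>1-2\alpha$.
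> 3. If no set is removable, report that Peel is stuck at $A$.
> 4. Remove one removable set from $A$. If $A=\emptyset$, report success. Otherwise go to Step 2.

> **Algorithm 4: Descend$(A,\Pi)$**
>
> Set $Z\leftarrow A$ and repeat the following phase.
>
> 1. Choose a clique $Q\subseteq Z$ such that every piece of $Z\setminus Q$ has at most $|Z|/2$ vertices.
> 2. While $Q\cap Z\ne\emptyset$, test a uniformly random $v\in Q\cap Z$ and proceed as follows.
>    - If $\Pi$ fails for $\tau_A(v)$, set $Z\leftarrow Z\setminus\tau_A(v)$.
>    - Otherwise, if $\Pi$ holds for some piece $J$ of $\tau_A(v)\setminus\{v\}$, set $Z\leftarrow Z\cap J$.
>    - Otherwise return $v$.
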